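# Recovery of Hidden Structure in Undirected and Chain Graphs after Marginalization

Claude

*Autonomous unpublished manuscript*

This paper determines which part of a discrete pairwise Markov network can be recovered from a marginal distribution, when the parameters are generic and the number of states is large. A hidden variable is recovered if and only if three paths, disjoint except at that variable, join it to observed variables. In particular, any three variables of a 3-connected network determine its whole graph and its whole joint distribution. For chain graphs whose observed variables have a known block order, conditions are given under which all hidden variables, lines, arrows, and complexes are recovered.

## 1. Introduction

A chain graph (CG) describes dependence among variables by lines and arrows [1, 2], and often only some of its variables are measured. Zhao, Luo, and Xi [3] partition the variables into sets with $A\perp\!\!\!\perp B\mid C$, leave $B$ unobserved, and ask what can be recovered validly from the distribution of $A\cup C$. They recover the edges with an end in $A$ and certain complexes, while edges inside $C$ may be spurious. The independence models left by marginalization have since been studied in general [4, 5]. They say little about $B$: in an undirected graph, a connected hidden set has the same effect on independences as a complete graph on its boundary.

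A marginal distribution contains more than its independences. Kruskal's theorem identifies latent class models and many related models [6, 7], and Chang [8] identifies trees whose hidden vertices have degree at least three. Other results treat one hidden binary variable [9], small directed networks [10], well-separated hidden vertices [11], locally tree-like graphs with correlation decay [12], and latent variables measured directly by observed items [13]. Uniqueness theorems for tensor networks, such as [14], assume local injectivity. To our knowledge, no necessary and sufficient condition was known for discrete pairwise networks on arbitrary graphs.

In this paper, we give such a condition for generic parameters and sufficiently many states. We define the *core* of a graph by keeping the observed vertices and those hidden vertices that have three disjoint paths to them. The marginal distribution determines the core and the joint distribution on it, and it determines nothing else about the graph (Theorem 10). The number of hidden variables need not be known, and there is no restriction on degrees, cycles, or distance from the observed set. For these models this settles which edges inside $C$ may be spurious (Corollary 11). We then extend the recovery to CGs (Theorem 12).

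Two techniques are borrowed. Lemma 2 uses the trace method for graph matrices of Medarametla and Potechin [15]. The resulting near-isometry is analogous to that of random tensor networks [16]. Lemma 4 adapts the quadratic degenerations of Strassen [17] and of Vrana and Christandl [18]. It combines them with $st$-numberings [19] and with the use of degenerations to bound codimension, as in [20].

Definitions are collected in Section 2. The results are proved in Section 3, and their scope is discussed in Section 4.

## 2. Notation and Definitions

Let $V=O\cup B$, where $O\neq\emptyset$ is observed and $B$ is hidden. In the setting of [3], $O=A\cup C$. Every variable takes values in $\{1,\dots,q\}$. Graphs being compared have the same $O$ but may have different hidden sets. Graphs are undirected unless they are called CGs.

The boundary $\mathrm{bd}(D)$ of a set $D$ in $G=(V,E)$ consists of the vertices outside $D$ with a neighbour in $D$. We call $G$ *$k$-anchored* if $|\mathrm{bd}(D)|\ge k$ for every nonempty $D\subseteq B$. A *$k$-fan* at a hidden vertex $v$ is a set of $k$ paths from $v$ to $O$, any two of which share only $v$. By Menger's theorem, $G$ is $k$-anchored exactly when every hidden vertex has a $k$-fan.

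Let $V^*$ consist of $O$ and the hidden vertices that have a 3-fan. The *core* $G^*$ is the graph on $V^*$ in which two vertices are adjacent if $G$ has a path between them with no inner vertex in $V^*$.

A *weight* on $G$ is a complex function
$$p(x)=\prod_{v\in V}W_v(x_v)\prod_{uv\in E}W_{uv}(x_u,x_v).\tag{1}$$
It is *generic* if the entries of $W$ can be taken algebraically independent over $\mathbb Q$. A *pairwise distribution* is a normalized weight with positive $W$. It is *generic* if these positive entries can be taken algebraically independent, which excludes only a Lebesgue null set of parameters. If $G$ has no triangles, the pairwise distributions are all its positive Markov distributions [1]. An *isomorphism* is a relabelling of hidden vertices, and of their states, that carries one graph and its weight or distribution to another.

Let $\mathcal L_v$ be the space of functions of $x_v$, and let $\mathcal F_r$ be the span of the functions of at most $r$ variables. Let $\mathcal F(G)\subseteq\mathcal F_2$ be the span of the functions of one vertex or one edge. Its dimension is
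$$d(G)=1+|V|(q-1)+|E|(q-1)^2,$$
which is one more than the number of free parameters of a pairwise distribution. Define
$$\Phi_pf(x_O)=\sum_{x_B}p(x)f(x),\qquad p_O=\Phi_p1.$$
Let $\mathcal V(G)$ be the Zariski closure of the set of all $p_O$. It is an irreducible variety defined over $\mathbb Q$. We use two standard facts.

**(G1)** Any two generic parameters are related by a field automorphism of $\mathbb C$. Hence a statement of linear algebra about one generic weight holds for all of them. A polynomial over $\mathbb Q$ that is nonzero at some $W$ is nonzero at every generic $W$.

**(G2)** If $p$ is generic, then $p_O$ satisfies only those polynomial equations over $\mathbb Q$ that hold on $\mathcal V(G)$. Thus $p_O$ determines $\mathcal V(G)$, is a smooth point of it, and has transcendence degree $\dim\mathcal V(G)$.

Here and below, the transcendence degree of a function is that of the field generated by its values.

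Finally, consider a CG with blocks $V_1,\dots,V_m$, where lines lie within blocks and arrows point to later blocks. Write $x_{<b}$ for the variables preceding $V_b$, and put $O_b=O\cap V_b$. A *pairwise distribution* on the CG is $\prod_bP(x_{V_b}\mid x_{<b})$, where each conditional distribution is proportional to a product of positive factors, one for each vertex of $V_b$, each line in $V_b$, and each arrow into $V_b$. It has the Markov property of [1, 2]. It is *generic* if the entries of all factors are algebraically independent.

*Example 1.* Let $C$ consist of the vertices of a path $c_1-c_2-c_3$ in the Petersen graph, and let $B$ consist of its other seven vertices. Add a vertex $a$ adjacent to $c_1$ and $c_3$, and put $A=\{a\}$. Then $A\perp\!\!\!\perp B\mid C$. Since $B$ is connected and has boundary $C$, independence tests on $A\cup C$ join all three pairs in $C$, including the spurious pair $c_1c_3$. The Petersen graph is 3-connected, so the whole graph is its own core.

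## 3. Recovery of Hidden Structure after Marginalization

Unless stated otherwise, graphs have at most $n$ vertices. **All statements assume $q\ge q_0(n)$, where $q_0(n)$ depends only on $n$.** Constants in $O(\cdot)$ also depend only on $n$. We fix a sufficiently small absolute constant $\epsilon>0$. We write $\alpha\lesssim\beta$ for $\alpha=O(q^{c\epsilon}\beta)$, where $c$ is an absolute constant independent of $\epsilon$.

The Euclidean norm of an array is $|\phi|$. For functions, $\langle f,f'\rangle$ is the *average* of $f\overline{f'}$, and $\|f\|$ is the corresponding norm. By the analysis of variance decomposition, each $f\in\mathcal F_r$ is an orthogonal sum of $O(1)$ components, each depending on at most $r$ variables.

We first study the weight $\sigma(x)=\prod_{uv\in E}\sigma_{uv}(x_u,x_v)$, whose entries are independent uniform signs. For nonempty $D\subseteq B$, let $\Omega_D$ be the set of pairs $z=(x,x')$ of configurations that differ exactly on $D$. We index $z$ by $V\cup D'$, where $D'$ is a copy of $D$ carrying $x'_D$.

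**Lemma 2.** *Let $G$ be $k$-anchored, $k\ge2$, and let each variable have at most $q$ states. With probability at least $1-q^{-2}$,*
$$\Big|\sum_{z\in\Omega_D}\phi(z_S)\psi(z_{S'})\sigma(x)\sigma(x')\Big|\le q^{|V|-1-k/2+\epsilon}\,|\phi|\,|\psi|\tag{2}$$
*for all $D$, all $S,S'\subseteq V\cup D'$ with at least two elements each, and all arrays $\phi,\psi$.*

*Proof.* Let $G_D$ be the graph on $V\cup D'$ formed by the edges meeting $D$ and by their copies, in which each $v\in D$ is replaced by $v'$. The signs on other edges occur squared, so $\sigma(x)\sigma(x')$ is a product over the edges of $G_D$. Put $N=\mathrm{bd}(D)$. The isolated vertices of $G_D$ are those of $V\setminus(D\cup N)$. Let $\iota$ of them lie in $S\cup S'$. We claim that there are $s\le2$ disjoint paths from $S$ to $S'$, possibly of length zero, with
$$|N|+\iota+s\ge k+2.\tag{3}$$

For a connected component $D_1$ of $D$, the subgraph on $D_1\cup D_1'\cup\mathrm{bd}(D_1)$ is 2-connected. Indeed, if a boundary vertex is deleted, another still joins $D_1$ to $D_1'$. If $v\in D_1$ is deleted, then $D_1'\cup\mathrm{bd}(D_1)$ remains connected. Every component of $D_1\setminus\{v\}$ is attached to it, having a boundary vertex other than $v$. Deletion from $D_1'$ is symmetric.

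Each $\mathrm{bd}(D_1)$ is a subset of $N$ of size at least $k$. So the nonisolated part of $G_D$ is 2-connected if $|N|=k$, and connected if $|N|=k+1$. Both $S$ and $S'$ have at least $2-\iota$ vertices in that part. Menger's theorem gives (3) in these two cases, and (3) is trivial otherwise.

The sum in (2) is the bilinear form of a matrix $M$ with rows $z_S$ and columns $z_{S'}$. For each $v\in D$, choose independently a uniformly random set $Y_v$ of states. Let $M_Y$ retain the terms with $x_v\in Y_v$ and $x'_v\notin Y_v$ for all $v\in D$. Then $M=4^{|D|}\mathbb E_YM_Y$. For fixed $Y$, different edges of $G_D$ use disjoint sets of signs.

Expand $\mathrm{tr}(M_YM_Y^{T})^m$ over $z^1,\dots,z^{2m}$, where cyclically consecutive configurations agree alternately on $S$ and on $S'$. A term has nonzero expectation only if each sign in it occurs at least twice. In such a term, an isolated vertex outside $S\cup S'$ takes at most $2m$ values, and any other vertex takes at most $m$.

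Now take one of the $s$ paths, with $\ell$ edges. Its $2m$ copies form a connected graph on (vertex, value) pairs, with at most $m\ell$ edges. Its vertices therefore take at most $m\ell+1$ values in total, which saves $m-1$. By (3), the total number of values is at most
$$m(2|V|-|N|-\iota)-s(m-1)\le m(2|V|-k-2)+2.$$
For fixed $m$ there are $O(1)$ patterns of coincidences. By convexity, $\mathbb E\|M\|^{2m}=O(q^{m(2|V|-k-2)+2})$. Take $m=\lceil3/\epsilon\rceil$, and apply Markov's inequality and a union bound over $D,S,S'$. $\square$

**Lemma 3.** *If $r\ge2$, $G$ is $(2r-1)$-anchored, and $p$ is generic, then $\Phi_p$ is injective on $\mathcal F_r$. This remains true if one state of an observed variable is deleted.*

*Proof.* Put $\Phi=q^{-|B|/2}\Phi_\sigma$ and expand $\langle\Phi f,\Phi f'\rangle$ over pairs with $x_O=x'_O$. The pairs with $x=x'$ contribute $\langle f,f'\rangle$. The others form the sets $\Omega_D$ and carry a factor $O(q^{-|V|})$. A component of $f$, viewed as an array in between two and $r$ variables, has Euclidean norm at most $q^{r/2}\|f\|$. So for any $k$-anchored graph, (2) implies
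$$|\langle\Phi f,\Phi f'\rangle-\langle f,f'\rangle|\lesssim q^{r-1-k/2}\|f\|\|f'\|\qquad(f,f'\in\mathcal F_r).\tag{4}$$
For $k=2r-1$ the exponent is $-1/2$. Thus $\Phi_\sigma$ is injective for some $\sigma$, and we apply (G1) to a nonzero minor. $\square$

Let $G$ be 3-anchored and $p$ generic. By Lemma 3 and (G2), $\dim\mathcal V(G)=d(G)$, and $f\mapsto\Phi_p(e^f)$, for small $f\in\mathcal F(G)$, is a chart of $\mathcal V(G)$ at $p_O$. The tangent space there is $\Phi_p\mathcal F(G)$. To compare different graphs, we need more information on the kernel of $\Phi_p$.

**Lemma 4.** *Let $G$ be 2-anchored and $p$ generic. If $\Phi_pF=0$ and $F$ has transcendence degree $t$, then $F$ is nonzero on a fraction $O(t/q^2)$ of all configurations.*

*Proof.* We may assume $B\ne\emptyset$. Order the vertices as follows, starting with $O$ in any order. A component of the unplaced vertices has two placed neighbours, which are joined by a path through that component. Insert the inner vertices of this path, in order, between its ends, and repeat. Let $\nu_v$ be the final position of $v$. Every hidden $v$ has an earlier and a later neighbour, so it lies on an increasing path $\pi_v$ with observed ends. Put
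$$H(x)=\sum_{v\in B}\ \sum_{ab\in\pi_v}\frac{(x_a-x_b)^2}{|\nu_a-\nu_b|}.$$

Let $\Delta$ consist of the configurations $x_v=\alpha+\beta\nu_v$, with integers $1\le\alpha\le q/2$ and $1\le\beta\le q/(2n)$. By the Cauchy–Schwarz inequality, the sum along a path with given end values is minimized exactly when $x$ is affine in $\nu$ along it. Hence each $x\in\Delta$ is the unique minimizer of $H$ given $x_O$. Two members of $\Delta$ never agree at both ends of an edge.

Let $\delta$ be the fraction of configurations with $F\neq0$. By averaging over relabellings of states, we may assume that $F\ne0$ at $m\ge\delta|\Delta|$ members of $\Delta$.

Absorb the vertex factors into edge factors, cancelling those of isolated vertices. The edge entries remain algebraically independent; let $N$ be their number. For each of the $m$ configurations $x$, the equation $\Phi_pF(x_O)=0$ is homogeneous in these entries, with coefficients in $\mathbb Q(F)$. Since $H$ is a sum over edges, there is a monomial order for which the leading monomial of each such equation is $\prod_{uv}W_{uv}(x_u,x_v)$. These $m$ monomials are pairwise coprime, so the equations define a variety of dimension at most $N-m$ [21]. Therefore $N\le t+N-m$, and $\delta|\Delta|\le t$. $\square$

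**Lemma 5.** *Let $G$ be 2-anchored and $p$ generic.*

1. *If $\rho=\prod_v\rho_v(x_v)$ and $\Phi_p\rho=\Phi_p1$, then $\rho=1$.*
2. *Let $L\subseteq\mathcal F_1$ be a $q$-dimensional space containing the constants. If $\Phi_p(fh)\in\Phi_p\mathcal F_1$ for all $f,h\in L$, then $L=\mathcal L_u$ for some vertex $u$.*

*Proof.* A *$v$-line* is a set of $q$ configurations differing only at $v$. If $\Phi_pF=0$ and $F$ has transcendence degree $O(q)$, then by Lemma 4 there is, for each $v$, a $v$-line on which $F$ is nonzero at only $O(1)$ points.

(1) Apply this to $F=\rho-1$. Each $\rho_v$ takes $O(1)$ values, so $F$ has transcendence degree $O(1)$. By Lemma 4 again, $F$ vanishes on a whole $v$-line for each $v$. Thus every $\rho_v$ is constant, and $F=0$.

(2) Choose $f=\sum_vf_v\in L$ so that each $f_v$ separates every pair of states separated by the $v$-component of some member of $L$. This only requires avoiding finitely many proper subspaces. If $f_v$ takes $m_v+1$ values, the $v$-components of $L$ span at most $m_v$ dimensions modulo constants. So $m_u\ge(q-1)/n$ for some $u$.

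Let $\partial_v$ denote the difference between two independent uniform states of $v$. Then $\partial_vf_v\ne0$ with probability at least $m_v/q$. If $F\ne0$ on a fraction $\delta$ of configurations, then $\partial_u\partial_wF\ne0$ with probability at most $4\delta$, the other coordinates being uniform.

Some $F=f^2-g$ with $g\in\mathcal F_1$ lies in the kernel, and it has transcendence degree $O(q)$. For $w\ne u$ we have $\partial_u\partial_wF=2\,\partial_uf_u\,\partial_wf_w$. Lemma 4 gives $m_um_w/q^2=O(1/q)$, so $m_w=O(1)$. If all these $m_w$ vanish, then $L=\mathcal L_u$.

Suppose that $m_w\ge1$ for some $w\ne u$. The space $L\cap\mathcal L_u$ has codimension $O(1)$ in $\mathcal L_u$, so it contains a nonconstant polynomial $h(x_u)$ of degree $O(1)$. Since $f_uh\in\mathcal F_1$, some
$$F=(f-f_u)h-g,\qquad g=\sum_vg_v\in\mathcal F_1,$$
lies in the kernel. The values of $(f-f_u)h$ lie in a field $\mathbb K$ of transcendence degree $O(1)$. Using $v$-lines as above, we find that all but $O(1)$ values of each $g_v$ lie in one additive coset of $\mathbb K$. So $F$ has transcendence degree $O(1)$, and it is nonzero on a fraction $O(q^{-2})$ of configurations. But $\partial_u\partial_wF=\partial_uh\,\partial_wf_w$ is nonzero with probability at least $1/(2q)$, a contradiction. $\square$

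The next lemma finds the states of a hidden vertex in the tangent space.

**Lemma 6.** *Let $G$ be 3-anchored and $p$ generic. Let $o$ be an observed vertex whose only neighbour $u$ is hidden. Write $p=U(x_o,x_u)\hat p$, where $\hat p$ is a weight on $G-o$. For $0\ne a\in\mathbb C^q$, let $\mathcal K_a$ be the space of $F\in\mathcal F(G)$ such that $\Phi_pF=a(x_o)M(x_{O\setminus o})$ for some $M$. Then $\dim\mathcal K_a\ge2q$ if and only if $a$ is proportional to a column of $U$.*

*Proof.* For sufficiency, let $a$ be column $j$, and let $v,w$ be two other neighbours of $u$. The functions
$$c(x_u)\,U(x_o,j)/U(x_o,x_u)+1_{\{x_u=j\}}\big(g(x_v)+g'(x_w)\big)$$
lie in $\mathcal K_a$ and span $3q-2$ dimensions.

For necessity, let $\mathcal F_1$ and $\mathcal F_2$ refer to the variables other than $o,u$. Let $\Pi$ be the orthogonal projection onto $\mathcal F_1$, and let $\mathcal F_1^0$ be the mean-zero part of $\mathcal F_1$. For a state $i$ of $u$, put
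$$\Phi_if=q^{-(|B|-1)/2}\sum_{x_{B\setminus u}}\hat p\,|_{x_u=i}\,f .$$

*Step 1: estimates.* We show that some generic $\hat p$ satisfies the following, for all unit $f\in\mathcal F_2$, all unit $g,g'\in\mathcal F_1$, and all orthonormal $f_1,\dots,f_\kappa\in\mathcal F_2$:
$$\|\Phi_if\|\lesssim1,\tag{5}$$
$$\begin{gathered}\Big|\frac1q\sum_i\|\Phi_if\|^2-1\Big|\lesssim q^{-1/2},\qquad|\langle\Phi_ig,\Phi_ig'\rangle-\langle g,g'\rangle|\lesssim q^{-1/2},\\ \sum_i\|\Pi\Phi_i^*\Phi_if\|^2\lesssim1\quad\text{if }f\perp\mathcal F_1,\end{gathered}\tag{6}$$
$$\begin{gathered}\sum_{i\ne j}|\langle\Phi_if,\Phi_j1\rangle|^2\lesssim1,\qquad\sum_{i\ne j}\|\Pi\Phi_j^*\Phi_if\|^2\lesssim q,\\ \sum_{i\ne j}\Big|\sum_l\langle\Phi_if_l,\Phi_jf_l\rangle\Big|^2\lesssim q^2\kappa.\end{gathered}\tag{7}$$

First take $\hat p=\sigma$. Bound (5) is (4) for the 2-anchored graph $G-\{o,u\}$. Here the signs $\sigma_{uw}(i,\cdot)$ cancel if $w$ is observed. Otherwise they can be absorbed into another edge at $w$ without changing its law.

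For (6), regard $u$ as observed, so that $G-o$ is 3-anchored. Apply (4) to the pairs $(f,f)$, $(1_{\{x_u=i\}}g,\,1_{\{x_u=i\}}g')$, and $(f,\sum_i1_{\{x_u=i\}}g_i)$ with arbitrary $g_i\in\mathcal F_1$.

For (7), regard $u$ as hidden, so that $G-o$ is 2-anchored, and sum (2) over all $D\ni u$. With our normalization the bound becomes $O(q^{-1+\epsilon})|\phi||\psi|$. The three estimates follow by duality from these choices:

- Let $\phi$ be a component of $f$, viewed in two variables, so that $|\phi|\le q$. Let $\psi$ be any array in $(x_u,x'_u)$.
- Keep this $\phi$, and take $\psi=g_{x_ux'_u}(x'_w)$ with $g_{ij}\in\mathcal L_w$. Then $|\psi|^2=q\sum\|g_{ij}\|^2$.
- Let $\phi$ be any array in $(x_u,x'_u)$. Let $\psi$ be a component of $\sum_lf_l(x)\overline{f_l(x')}$, viewed in two coordinates of $x$ and two of $x'$. Then $|\psi|\le q^2\sqrt\kappa$, and identifying coordinates outside $D$ cannot increase this norm.

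We have used Lemma 2 only $q+2$ times, so some $\sigma$ satisfies all the bounds. By continuity, so does a nearby generic $\hat p$. By (G1), it suffices to prove the lemma for this $\hat p$.

*Step 2: a subspace.* Let $R$ be the span of $\Phi_11,\dots,\Phi_q1$. For $i\ne j$, define on $\mathcal F_1^0\oplus\mathcal F_1^0\oplus\mathbb C^q$, with the Euclidean norm on $\mathbb C^q$,
$$J_{ij}(g,g',c)=\Phi_ig+\Phi_jg'+\sum_lc_l\Phi_l1,\qquad e_{ij}=\|J_{ij}^*J_{ij}-I\|_{\mathrm{HS}}^2,$$
where HS denotes the Hilbert–Schmidt norm. Apply (6) and (7) to each block of $J_{ij}^*J_{ij}$, summing over an orthonormal basis of $\mathcal F_1^0$, which has $O(q)$ elements. Apply them also to the three components of $J_{ij}^*\Phi_if$. For unit $f\perp\mathcal F_1$ we obtain
$$\sum_{i\ne j}e_{ij}\lesssim q^2,\qquad\sum_{i\ne j}\big(\|J_{ij}^*\Phi_if\|^2+\|J_{ij}^*\Phi_jf\|^2\big)\lesssim q.\tag{8}$$
Since $\dim\ker J_{ij}\le e_{ij}$, some pair has $\dim\ker J_{ij}\le q/2$. Permuting the states of $u$ preserves genericity, so by (G1) this holds for every pair.

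Suppose that $\dim\mathcal K_a\ge2q$ and that $b=U^{-1}a$ has two nonzero entries. Write $F\in\mathcal K_a$ as
$$F=F_0(x_o,x_u)+f+\sum_i1_{\{x_u=i\}}g_i,\qquad f\in\mathcal F_2,\quad f\perp\mathcal F_1,\quad g_i\in\mathcal F_1^0.$$
Apply $U^{-1}$ to $\Phi_pF=aM$ and rescale $M$. This gives
$$\Phi_i(f+g_i)\equiv b_iM\pmod R\qquad\text{for all }i.\tag{9}$$
By Lemma 3, $M$ determines $F$. If $f=0$ and $b_ib_j\ne0$ with $i\neq j$, then $M$ lies in $(\Phi_i\mathcal F_1^0+R)\cap(\Phi_j\mathcal F_1^0+R)$. This space has dimension at most $q+\dim\ker J_{ij}\le3q/2$. Hence the image of the linear map $F\mapsto f$ contains a space $K$ of dimension $\kappa=\lceil q/2\rceil$.

*Step 3: contradiction.* Let $f_1,\dots,f_\kappa$ be an orthonormal basis of $K$, and put $\gamma_{ij}=\kappa^{-1}\sum_l\langle\Phi_if_l,\Phi_jf_l\rangle$. By (5) and (6), $\gamma_{ii}\ge1/2$ for $\gtrsim q$ indices. Averaging (7) and (8) over pairs of these indices, we find $i\ne j$ among them with
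$$|\gamma_{ij}|^2\lesssim1/q,\qquad e_{ij}\lesssim1,\qquad\sum_l\big(\|J_{ij}^*\Phi_if_l\|^2+\|J_{ij}^*\Phi_jf_l\|^2\big)\lesssim1.$$
Choose $\alpha,\beta$ with $|\alpha|^2+|\beta|^2=1$ and $\alpha b_i+\beta b_j=0$. Let $Y$ be the restriction of $\alpha\Phi_i+\beta\Phi_j$ to $K$. Then
$$\|Y\|_{\mathrm{HS}}^2\ge\kappa\big(\tfrac12-|\gamma_{ij}|\big)\ge q/8.$$
By (9), the range of $Y$ lies in that of $J_{ij}$. At most $4e_{ij}$ eigenvalues of $J_{ij}^*J_{ij}$ are below $1/2$. The singular value decomposition of $J_{ij}$ and (5) therefore give
$$\|Y\|_{\mathrm{HS}}^2\le2\|J_{ij}^*Y\|_{\mathrm{HS}}^2+4e_{ij}\|Y\|^2\lesssim1.$$
This is a contradiction for small $\epsilon$ and large $q$. $\square$

We can now turn one hidden variable into an observed one.

**Lemma 7.** *Let $G,G'$ be 3-anchored, with generic weights satisfying $p_O=p'_O$. If $B\ne\emptyset$, there are hidden vertices $u$ of $G$ and $u'$ of $G'$ such that $p_{O\cup u}=p'_{O\cup u'}$ after the states of $u'$ are relabelled.*

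*Proof.* By (G2), $\mathcal V(G)=\mathcal V(G')$. Choose an observed $o$ with a hidden neighbour $u$ in $G$. Let $p^i,p'^i$ be the restrictions to $x_o=i$. They are generic weights on the 2-anchored graphs $G-o$ and $G'-o$. Put $\Phi=\Phi_{p^1}$ and $\Phi'=\Phi_{p'^1}$. Both are injective on $\mathcal F_1$, by Lemma 3 applied to functions $1_{\{x_o=1\}}g$. Let $\mathcal N$ be the sum of the constants and the spaces $\mathcal L_w$ over the neighbours $w$ of $o$ in $G$. Define $\mathcal N'$ likewise in $G'$.

*Step 1: matching the neighbours of $o$.* Let $f\in\mathcal F(G)$ be small. By Lemma 3 with state 1 of $o$ deleted, $\Phi_p(e^f)$ agrees with $p_O$ on $\{x_o\ne1\}$ exactly when $f$ vanishes there. This means that $f=1_{\{x_o=1\}}g$ with $g\in\mathcal N$. The same holds in $G'$. Comparing the two charts, we obtain a biholomorphism $g\mapsto g'$ between neighbourhoods of zero in $\mathcal N$ and $\mathcal N'$, with
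$$\Phi(e^g)=\Phi'(e^{g'}).$$

For $g=0$, and for almost every small $g$, both $p^1e^g$ and $p'^1e^{g'}$ are generic. Fix such a $g$ and a neighbour $w'$ of $o$ in $G'$. Near $\Phi(e^g)$, the common image contains the $q$-dimensional linear space $\Lambda=\Phi'(e^{g'}\mathcal L_{w'})$. So its nearby points can be written as $\lambda=\Phi(e^{g(\lambda)})$, with $g(\lambda)\in\mathcal N$ holomorphic.

One differentiation gives $\Lambda=\Phi(e^gL)$ for a $q$-dimensional space $L\subseteq\mathcal N$ containing 1. A second gives $\Phi(e^gfh)\in\Phi(e^g\mathcal N)$ for all $f,h\in L$. By Lemma 5(2), $L=\mathcal L_w$ for a neighbour $w$ of $o$. Thus the derivative of $g\mapsto g'$ maps $\mathcal L_w$ onto $\mathcal L_{w'}$. This derivative is invertible, so $w\leftrightarrow w'$ is a bijection. By continuity, the same bijection works for all small $g$.

*Step 2: a multilinear identity.* Let $T_w:\mathcal L_w\to\mathcal L_{w'}$ be the isomorphism with $\Phi'T_w=\Phi$. Then $T_w1=1$. By Step 1, the component $g'_{w'}$ depends, modulo constants, only on $g_w$. If $g=g_w$, then $e^{g'}=T_we^{g_w}$. So for $a_w\in\mathcal L_w$ near 1, the two sides of
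$$\Phi\Big(\prod_wa_w\Big)=\Phi'\Big(\prod_wT_wa_w\Big)\tag{10}$$
are proportional. Both are linear and injective in each $a_w$ separately, so their ratio is constant, and it is 1 when all $a_w=1$. By multilinearity, (10) holds for all $a_w$.

Write $p^i=p^1\prod_wa_w^i$. By (10), $p'^1\prod_wT_wa^i_w$ has the same marginal as $p'^i$. Their ratio is a product of functions of single variables, so Lemma 5(1) gives
$$p'^i=p'^1\prod_wT_wa_w^i.\tag{11}$$

The partner $u'$ of $u$ is hidden. Otherwise $\Phi'g=g\,\Phi'1=\Phi g$ for all $g\in\mathcal L_{u'}$. Then $\Phi\mathcal L_u=\Phi\mathcal L_{u'}$, contrary to injectivity.

*Step 3: matching the states.* Replace $o$ by new observed leaves $o_w$, attached to $w$ in $G$ and to $w'$ in $G'$. The new graphs are 3-anchored and have at most $2n$ vertices. Choose $q\times q$ matrices $U_w$ whose entries are algebraically independent over all previous parameters, and put $U'_w=U_wT_w^{T}$. The weights
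$$p^1\prod_wU_w(x_{o_w},x_w),\qquad p'^1\prod_wU'_w(x_{o_w},x_{w'})$$
are generic, and by (10) they have the same marginal. They therefore have the same variety and the same tangent space. By Lemma 3, $\dim\mathcal K_a$ depends only on that tangent space. Lemma 6 now shows that $U_u$ and $U'_u$ have the same columns up to order and scale. After relabelling the states of $u'$, the map $T_u$ is thus diagonal. Since $T_u1=1$, it is the identity.

Finally, take $a_u=a_u^i1_{\{x_u=j\}}$ in (10), and $a_w=a_w^i$ for $w\ne u$. By (11), the two sides are $p_{O\cup u}$ and $p'_{O\cup u'}$ at $x_o=i$ and $x_u=x_{u'}=j$. $\square$

**Theorem 8.** *Let $G,G'$ be 3-anchored. If generic weights on them have the same marginal on $O$, then they are isomorphic. The same holds for generic pairwise distributions.*

*Proof.* While either graph has a hidden vertex, apply Lemma 7, identify $u$ with $u'$, and declare this vertex observed. Both graphs remain 3-anchored. At the end nothing is hidden, and $p=p'$. The edges also agree, since they are the pairs having a cross-product ratio different from 1. For distributions, first multiply both by one constant transcendental over their parameters. This makes them generic weights. $\square$

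A 3-connected graph is 3-anchored whenever $|O|\ge3$. Thus any three of its variables determine all the rest. We next pass to arbitrary graphs.

**Lemma 9.** *The core $G^*$ is 3-anchored, and each component of $G-V^*$ has at most two boundary vertices. Also $d(G^*)<d(G)$ unless $G^*=G$. Marginalization to $V^*$ maps pairwise distributions on $G$ to pairwise distributions on $G^*$, and it maps the generic ones onto the generic ones.*

*Proof.* A 3-anchored graph is its own core. Otherwise some nonempty connected $D\subseteq B$ has $|\mathrm{bd}(D)|\le2$. Form $G_1$ by deleting $D$ and joining its boundary vertices if there are two. Then $d(G_1)<d(G)$.

No vertex of $D$ has a 3-fan. In a fan at any other vertex, at most one path enters $D$ or uses an edge within $\mathrm{bd}(D)$. Exchanging paths through $D$ with that edge shows that $G_1^*=G^*$. Restoring $D$ either creates a new component outside $V^*$, with boundary $\mathrm{bd}(D)$, or enlarges a component without changing its boundary. By induction, it remains to treat marginalization from $G$ to $G_1$.

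Summing over $x_D$ replaces the factors meeting $D$ by one factor $N(x_{\mathrm{bd}(D)})$. If $\mathrm{bd}(D)$ is empty, a vertex, or an edge of $G$, then $N$ is a constant or multiplies an existing factor. This preserves genericity and can be undone by division.

Otherwise choose a path through $D$ between the two boundary vertices, with first edge $e$. The map $W_e\mapsto N$ is linear. It is a positive multiple of the identity when the other edges of the path carry identity matrices and all other factors meeting $D$ equal 1. So it is invertible for generic values of the other factors, and genericity is preserved. Conversely, let a generic distribution on $G_1$ be given. Choose these other factors positive, close to the special values, and algebraically independent over the given parameters. Solving for $W_e$ gives a positive generic parameter on $G$. $\square$

**Theorem 10.** *Let $G$ be any graph with at most $n$ vertices, let $q\ge q_0(n)$, and let $P$ be a generic pairwise distribution on $G$.*

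1. *A graph $G'$ with at most $n$ vertices has a generic pairwise distribution $P'$ with $P'_O=P_O$ if and only if $G$ and $G'$ have isomorphic cores. In that case, the marginals of $P$ and $P'$ on their cores are isomorphic.*
2. *Let $P'$ be any pairwise distribution, generic or not, on a graph $G'$ of any size, with $P'_O=P_O$. Then $d(G')\ge d(G^*)$. Equality holds only if $(G',P')$ is isomorphic to $(G^*,P_{V^*})$.*

*Proof.* In (1), necessity and the last assertion follow from Lemma 9 and Theorem 8. Sufficiency is the surjectivity in Lemma 9.

For (2), by Lemma 9 it suffices to prove the isomorphism when $G'$ is 3-anchored and $d(G')\le d(G^*)$. Then $G'$ has at most $n^2$ edges, and hence at most $n+n^2$ vertices. Take $c$ transcendental over all parameters. By Lemma 3 and (G2), $cP_O$ has transcendence degree $d(G^*)$. So $cP'$ has transcendence degree at least $d(G')$, which is the dimension of the irreducible variety of weights on $G'$. Hence $cP'$ satisfies the same equations over $\mathbb Q$ as a generic weight. It is the image of one under an automorphism of $\mathbb C$, so it is itself generic. Theorem 8, with $n+n^2$ in place of $n$, completes the proof. $\square$

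By Theorem 10, the core is recovered as the unique representation of the marginal with the fewest parameters. The edges between observed vertices are as follows.

**Corollary 11.** *Two observed vertices $c,c'$ are adjacent in the recovered graph $G^*$ if and only if they are adjacent in $G$ or $\{c,c'\}=\mathrm{bd}(D)$ for some connected $D\subseteq B$. Generic marginals cannot distinguish these two possibilities.*

*Proof.* The inner vertices of a path avoiding $V^*$ except at its ends lie in one component of $G-V^*$. By Lemma 9, this component has at most two boundary vertices. Conversely, a set $D$ as stated is disjoint from $V^*$ and contains the interior of a path from $c$ to $c'$. Replacing $D$ by an edge does not change the core, so Theorem 10(1) gives the last assertion. $\square$

*Example 1 (continued).* For large $q$ and generic parameters, the marginal of $A\cup C$ retains the edges $c_1c_2$ and $c_2c_3$ and rules out $c_1c_3$. It also determines the seven hidden vertices, their edges, and the joint distribution of all eleven variables. If we add a hidden vertex adjacent only to $c_1$ and $c_3$, that vertex cannot be recovered, and the edge $c_1c_3$ appears in its place.

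We turn to arrows and complexes. A block of a CG is called $k$-anchored if its undirected graph is $k$-anchored with observed set $O_b$.

**Theorem 12.** *Consider two CGs with at most $n$ vertices and the same observed sets $O_1,\dots,O_m$. Suppose that both satisfy (a), or that both satisfy (b) for the same $r\ge2$:*

*(a) every block is 3-anchored, and no hidden vertex has a child;*

*(b) every block is $(2r-1)$-anchored and contains at most $r$ vertices that have children.*

*If generic pairwise distributions $P,P'$ on them agree on $O$, then they are isomorphic. In particular, the two CGs have the same lines, arrows, and complexes.*

*Proof.* Suppose by induction that the first $b-1$ blocks, their arrows, and their joint distribution have been identified. Fix $x_{O_b}$ and put
$$f(x_{<b})=P(x_{O_b}\mid x_{<b})-P'(x_{O_b}\mid x_{<b}).$$
Then $f$ has conditional mean zero given the earlier observed variables. Under (a), it is a function of those variables, so $f=0$.

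Under (b), call a function *admissible* if it is the sum of a function of the vertices with children in the first CG and a function of those with children in the second. The function $f$ is admissible. We show by induction on $c<b$ that an admissible function $h$ of the first $c$ blocks vanishes if its conditional mean given their observed variables is zero. The case $c=0$ is trivial. For fixed $x_{O_c}$, the function
$$\sum_{x_{V_c\setminus O_c}}h\,P(x_{V_c}\mid x_{<c})$$
of $x_{<c}$ is admissible, since the parents of $V_c$ are the same in both CGs. Its conditional mean is zero, so it vanishes by induction. For fixed $x_{<c}$, we have $h\in\mathcal F_r$ on $V_c$, and the conditional distribution is proportional to a generic weight. Lemma 3 gives $h=0$. Hence $f=0$ under (b) as well.

For each $x_{<b}$, Theorem 8 now gives an isomorphism between the two conditional distributions of block $b$. The cross-product ratios of the line factors do not depend on $x_{<b}$. So any two of these isomorphisms differ by a relabelling that preserves all those ratios. By algebraic independence, a ratio determines its line and its $2\times2$ submatrix. The relabelling therefore fixes every line, and hence every hidden vertex, since these have degree at least three. It also fixes every pair of states, and hence every state.

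One isomorphism thus works for all $x_{<b}$, which identifies the joint distribution of the first $b$ blocks. Finally, for $w\in V_b$ and an earlier $v$, the arrow $v\to w$ is present exactly when the distribution of $x_w$, given the rest of these blocks, depends on $x_v$. $\square$

Theorem 12 recovers complexes whose regions are entirely hidden and, under (b), complexes with hidden parents. The blocks to which the hidden variables belong are part of what is recovered.

## 4. Discussion

For generic pairwise networks with many states, the core answers exactly the question of what survives marginalization. Independence tests replace every connected hidden set by a complete graph on its boundary. The marginal distribution loses only those hidden sets whose boundary has at most two vertices. For trees, being 3-anchored means that every hidden vertex has degree at least three, so the graphical condition of [8] extends to arbitrary graphs through 3-fans.

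The results concern identification and give no efficient algorithm or sample size bound. They assume a common number of states, and the threshold $q_0(n)$ supplied by the proof is large. Some growth of $q$ with the graph is unavoidable, since recovery from three observed variables requires $d(G^*)\le q^3$. For CGs, the conditions of Theorem 12 are only shown to be sufficient, and the block order of the observed variables is assumed. Exact criteria for CGs with unknown order, and for interactions of higher order, are not obtained here.
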